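# A Short Proof That Simon's PAC Algorithm Is Almost Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

Simon (2015) showed that every consistent algorithm $L$ gives rise to a majority vote $L_K$ over $2K-1$ hypotheses whose sample complexity is optimal up to a $K$-times iterated logarithm. We give a short proof of this theorem that takes from VC theory only the Sauer–Shelah lemma. It consists of one exponential moment inequality, one induction and one application of Markov's inequality. It also lowers the dependence on $K$ from exponential to polynomial. As a by-product, a second induction with the same inequality shows that $L_K$ is an optimal PAC algorithm once $K$ is about $2\log^* n$, where $n$ is the sample size.

**Keywords:** PAC learning, sample complexity, majority vote, iterated logarithm, exponential moments

## 1. Introduction

How many labeled examples are needed to learn a class of VC-dimension $d$ with accuracy $\epsilon$ and confidence $1-\delta$ in the realizable model of Valiant (1984)? The classical answers differ by a logarithmic factor:

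- Every algorithm needs $\Omega\big(\frac1\epsilon(d+\log\frac1\delta)\big)$ examples (Ehrenfeucht et al., 1989).
- For a consistent algorithm, $O\big(\frac1\epsilon(d\log\frac1\epsilon+\log\frac1\delta)\big)$ examples suffice (Blumer et al., 1989), and some consistent algorithms need that many (Auer and Ortner, 2007).

Simon (2015) replaced $\log\frac1\epsilon$ by its $K$-fold iterate. His algorithm $L_K$ runs a consistent algorithm on $2K-1$ nested prefixes of the sample and returns the majority vote. Later work closed the gap with other algorithms:

- Hanneke (2016) obtained the optimal bound by voting over recursively constructed subsamples.
- Larsen (2023) obtained it for bagging. Aden-Ali et al. (2023) and Hanneke and Shaeiri (2026) obtained it by voting, over prefixes of the sample, among one-inclusion and bagged predictors, respectively.
- Rawal and Zhivotovskiy (2026) obtained it for the vote of three independently trained consistent hypotheses, as conjectured by Aden-Ali et al. (2024).

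These results do not cover $L_K$, whose voters are dependent. Indeed, the double logarithm in Simon's bound for $L_2$ cannot be removed (Aden-Ali et al., 2024). To our knowledge, the simplest proof of his theorem has remained the original one, of which Hanneke (2016, Section 4.1) gives a condensed sketch.

We keep Simon's central idea, which is to examine each hypothesis only on a region where earlier hypotheses have failed. The proof becomes simpler in three ways:

- The original proof conditions the distribution on that region, bounds the number of examples in it by a Chernoff bound, treats small regions separately, and invokes the theorem of Blumer et al. (1989). We replace all of this, including the invoked theorem, by one inequality that holds for every region (Lemma 3).
- The original proof collects bad events at every stage and solves, case by case, a nonlinear recursion involving $\delta$. We have no intermediate bad events, each step of our recursion is linear, and $\delta$ enters only in the last line.
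- The original proof runs through all $\binom{2K-1}{K}$ possible majorities. We only count how many voters are wrong at a point.

Lemma 3 has close relatives. It is proved by the double-sample method of Vapnik and Chervonenkis (1971). Exponential moment forms of that method appear in Catoni (2007) and, for sets that avoid the sample, in Portier (2026). A tail bound inside a fixed region is derived from the theorem of Blumer et al. by Rawal and Zhivotovskiy (2026), who also work with moments and apply Markov's inequality last. Hanneke and Shaeiri (2026) count error patterns on a restricted set of points. What we add is the observation that, inside a fixed region, the inequality can be given the same form on both sides, so that it can be iterated directly.

Section 2 fixes notation. Section 3 contains the whole proof of Simon's theorem. Section 4, which that proof does not need, shows that a slowly growing $K$ makes $L_K$ optimal. Section 5 closes with some remarks.

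## 2. Definitions, Notations and Facts

Logarithms are to base 2. For $z>0$, put $\ell_0(z)=z$ and $\ell_{j+1}(z)=\max\{2,\log\ell_j(z)\}$. For $K\ge1$, this is Simon's $K$-times iterated logarithm, truncated from below at 2. Induction on $K$ gives $\ell_K(2z)\le\ell_K(z)+1$.

Let $C$ be a class of functions $X\to\{0,1\}$ of VC-dimension $d\ge1$. (If $d=0$, there is only one concept and nothing to prove.) Fix a target $f\in C$ and a probability measure $P$ on $X$. A sample consists of independent points drawn from $P$ and labeled by $f$. The *error region* of a hypothesis $h$ is the set $\{h\ne f\}$, and $er(h)$ is its $P$-measure.

A *consistent function* $L$ maps each sample to a member of $C$ whose error region contains no point of the sample. As usual, $L(S)(x)$ is assumed to be measurable in $(S,x)$. The *estimation error* $\epsilon_M(n,\delta)$ of a learner $M$ is the least $\epsilon$ such that, for all $f$ and $P$, a sample $S$ of size $n$ satisfies $er(M(S))\le\epsilon$ with probability at least $1-\delta$. The *sample complexity* $m_M(\epsilon,\delta)$ is the least sample size from which on $\epsilon_M(n,\delta)\le\epsilon$.

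**Theorem 1 (Sauer, 1972; Shelah, 1972)** *The members of $C$ have at most $\sum_{i\le d}\binom Ni$ distinct restrictions to any set $U$ of at most $N$ points.*

The restriction of $h$ to $U$ determines $U\cap\{h\neq f\}$. For every $0<\lambda\le1$, the number of such intersections is therefore at most

$$\sum_{i\le d}\binom Ni\le\sum_{i=0}^N\binom Ni\lambda^{i-d}=\lambda^{-d}(1+\lambda)^N. \tag{1}$$

## 3. Almost Optimality from One Inequality

Let $L$ be a consistent function, let $K\ge1$, and write $R=2K-1$. On a sample $S$ of size $n\ge R$, Simon's algorithm $L_K$ works as follows:

1. Cut $S$ into consecutive blocks $S_1,\dots,S_R$ of fixed sizes, each at least $m=\lfloor n/R\rfloor$.
2. Compute $h_i=L(S_1\cup\dots\cup S_i)$ for $i=1,\dots,R$.
3. Return the majority vote of $h_1,\dots,h_R$.

Note that $Rm\ge n/2$. Our goal is the following theorem.

**Theorem 2 (Simon, 2015, Theorem 3)** *For every consistent function $L$ and every constant $K\ge1$, the algorithm $L_K$ PAC-learns $C$ with*

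$$\epsilon_{L_K}(n,\delta)=O\left(\frac{d\,\ell_K(n/d)+\log(1/\delta)}{n}\right),\qquad m_{L_K}(\epsilon,\delta)=O\left(\frac{d\,\ell_K(1/\epsilon)+\log(1/\delta)}{\epsilon}\right).$$

We begin with a lemma which says that a consistent hypothesis errs on only a small part of any region chosen in advance.

**Lemma 3** *Let $m\ge1$ and $x\sim P^m$. Let $E(x)$ be the error region of a member of $C$, chosen depending on $x$ so that it contains none of $x_1,\dots,x_m$. Then, for every fixed measurable $A\subseteq X$ and every $s\ge1$,*

$$\mathbb E\,2^{mP(A\cap E(x))}\le(3s)^d\,2^{mP(A)/s}.$$

**Proof** Draw $y\sim P^m$ independently of $x$ and put $G(x,y)=\prod_{i=1}^m\big(1+\mathbf 1_{A\cap E(x)}(y_i)\big)$. Since $2^p\le1+p$ for $p\in[0,1]$,

$$\mathbb E\,2^{mP(A\cap E(x))}\le\mathbb E\big(1+P(A\cap E(x))\big)^m=\mathbb E\,G(x,y).$$

Obtain $(x',y')$ from $(x,y)$ by swapping each pair $x_i,y_i$ independently with probability $1/2$. This preserves the distribution. Let $N$ count the entries of $(x,y)$ that lie in $A$, let $U$ be the set of these entries, and let $\mathcal T=\{U\cap\{h\ne f\}:h\in C\}$. Then

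$$G(x',y')\le\sum_{T\in\mathcal T}\ \prod_{i=1}^m\big(1+\mathbf 1_T(y'_i)-\mathbf 1_T(x'_i)\big),$$

because all terms are nonnegative and the term for $T=U\cap E(x')$ equals $G(x',y')$. Given $(x,y)$, the factors of each product are independent with mean 1, so the sum has mean $|\mathcal T|$. By (1), and since $N$ is binomial with parameters $2m$ and $P(A)$,

$$\mathbb E\,G(x,y)\le\mathbb E|\mathcal T|\le\lambda^{-d}\,\mathbb E(1+\lambda)^N=\lambda^{-d}\big(1+\lambda P(A)\big)^{2m}\le\lambda^{-d}\,2^{3\lambda mP(A)}.$$

The last step uses $1+a\le e^a$ and $e^2<2^3$. Take $\lambda=1/(3s)$. ■

We now prove an explicit form of Theorem 2. It has a free parameter $z$, and two choices of $z$ will give the two assertions.

**Theorem 4** *For all $K\ge1$, $n\ge R$, $z>0$ and $0<\delta<1$,*

$$\epsilon_{L_K}(n,\delta)\le\frac1z+\frac Rm\Big(d\,\ell_K(z)+2d\log(4R)+\log\frac1\delta\Big).$$

**Proof** Let $E_i$ be the error region of $h_i$. Let $A_j^i$ be the set of points that lie in at least $j$ of $E_1,\dots,E_i$, and write $A_j=A_j^R$. Thus $A_0=X$, and $A_K$ is the error region of the majority vote. We bound the numbers

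$$u_j=\log\mathbb E\,2^{mP(A_j)/R}.$$

A point of $A_{j+1}$ lies in $A_j^{i-1}\cap E_i$, where $h_i$ is the $(j+1)$-st hypothesis to misclassify it. Hence $P(A_{j+1})\le\sum_{i=1}^RP(A_j^{i-1}\cap E_i)$. For every $t\ge1$ we obtain

$$2^{u_{j+1}}\le\frac1R\sum_{i=1}^R\mathbb E\,2^{mP(A_j^{i-1}\cap E_i)}\le(3Rt)^d\,\mathbb E\,2^{mP(A_j)/(Rt)}\le(3Rt)^d\,2^{u_j/t}. \tag{2}$$

The first and last steps are Jensen's inequality. For the middle step, condition on all examples except $m$ of those in $S_i$. This fixes $A_j^{i-1}$, so Lemma 3 applies to it with $s=Rt$. Then remove the conditioning and use $A_j^{i-1}\subseteq A_j$.

Put $t_j=\ell_j(z)+2\log(4R)\geq 1$. Since $2^{\ell_{j+1}(z)}=\max\{4,\ell_j(z)\}$, we have $t_j\le\ell_j(z)+4R\le2R\cdot2^{\ell_{j+1}(z)}$, and so $\log(6Rt_j)\le t_{j+1}$. We claim that

$$u_j\le d\,t_j+\frac{m}{R\,t_0\cdots t_{j-1}}. \tag{3}$$

For $j=0$, the product is empty and $u_0=m/R$. If (3) holds for $j$, then (2) with $t=t_j$ gives

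$$u_{j+1}\le d\log(3Rt_j)+\frac{u_j}{t_j}\le d\log(6Rt_j)+\frac m{R\,t_0\cdots t_j},$$

which proves (3) for $j+1$.

As $t_0\ge z$, it follows that $u_K\le d\,t_K+m/(Rz)$. By Markov's inequality, $mP(A_K)/R\le u_K+\log(1/\delta)$ with probability at least $1-\delta$. Multiplying by $R/m$ completes the proof. ■

Since $R/m\le2R^2/n$, the choices $z=n/d$ and $z=2/\epsilon$ give, with universal constants,

$$\epsilon_{L_K}(n,\delta)=O\left(\frac{K^2}{n}\Big(d\,\ell_K\Big(\frac nd\Big)+d\log K+\log\frac1\delta\Big)\right), \tag{4}$$

$$m_{L_K}(\epsilon,\delta)=O\left(\frac{K^2}{\epsilon}\Big(d\,\ell_K\Big(\frac1\epsilon\Big)+d\log K+\log\frac1\delta\Big)\right). \tag{5}$$

For $n<R$, the bound (4) is trivial whatever the algorithm returns. This proves Theorem 2. The bounds (4) and (5) also imply the $K$-dependent bounds (13) and (14) of Simon (2015), whose leading factor is $2^{2K}\sqrt K$.

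## 4. Reaching Optimality with a Few More Voters

So far we have used only the consistency of $h_i$ with its last block. Using many blocks at once removes the factors that depend on $K$, at the price of halving the number of logarithms. The averaging over voters and the geometric growth of the subsamples below are borrowed from Hanneke (2016). We are not aware of an earlier statement of the result for $L_K$.

**Theorem 5** *For all $K\ge1$, $n\ge R$ and $0<\delta<1$,*

$$\epsilon_{L_K}(n,\delta)\le\frac{2048}{n}\Big(d\,\ell_{\lceil K/2\rceil}\Big(\frac nd\Big)+22d+\log\frac1\delta\Big).$$

**Proof** We keep the notation of the preceding proof and set $A_j^i=\emptyset$ for $i\le0<j$. Let $q=\lceil K/2\rceil$. For $g=1,2,4,\dots$, put

$$j(g)=q+4(g-1),\qquad v_g=\log\mathbb E\,2^{g^2mP(A_{j(g)})/R}.$$

Fix $g\le R$ and write $j=j(g)$, so that $j(2g)=j+4g$. Consider a point of $A_{j+4g}$, and let $i_1<i_2<\cdots$ be the indices of the hypotheses that misclassify it. Each of the $2g$ indices $i=i_r$ with $j+2g<r\le j+4g$ satisfies $i_j\le i-2g$, so the point lies in $A_j^{i-2g}\cap E_i$. Therefore

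$$2g\,P(A_{j(2g)})\le\sum_{i=1}^RP(A_j^{i-2g}\cap E_i).$$

For $i>2g$, the blocks $S_{i-2g+1},\dots,S_i$ contain $2gm$ examples that are independent of $A_j^{i-2g}$ and avoided by $E_i$. Apply Lemma 3 to them with $s=4R/g$, conditioning on all other examples. For $i\le2g$, the set $A_j^{i-2g}$ is empty and the same bound is trivial. As in (2),

$$2^{v_{2g}}\le\frac1R\sum_{i=1}^R\mathbb E\,2^{2gmP(A_j^{i-2g}\cap E_i)}\le\Big(\frac{12R}g\Big)^d\,\mathbb E\,2^{g^2mP(A_j)/(2R)}\le\Big(\frac{12R}g\Big)^d\,2^{v_g/2}.$$

By induction, every power of two $g\le R$ satisfies

$$v_g\le d\,\ell_q(n/d)+2d\log(48R/g). \tag{6}$$

Indeed, $v_1=u_q$ satisfies (6) by (3) with $z=n/d$. The step from $g$ to $2g$ uses the identity $\frac{12R}g\cdot\frac{48R}g=\big(\frac{48R}{2g}\big)^2$.

Now let $g$ be the largest power of two with $j(g)\le K$. Then $g\le R$ and $A_K\subseteq A_{j(g)}$. From $j(2g)>K$ we get $8g>K-q+4>K/2$, so $g>R/32$. Hence (6) gives $v_g\le d\,\ell_q(n/d)+22d$. By Markov's inequality, with probability at least $1-\delta$,

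$$P(A_K)\le\frac R{g^2m}\Big(v_g+\log\frac1\delta\Big)\le\frac{1024}{Rm}\Big(v_g+\log\frac1\delta\Big).$$

The theorem follows from $Rm\ge n/2$. ■

Let $\log^*n$ denote the least $q\ge1$ with $\ell_q(n)=2$. For $n\ge7$ we may take $K=2\log^*n$, and Theorem 5 then bounds the error by $O\big((d+\log(1/\delta))/n\big)$. With this choice, which depends on $n$ alone, Simon's algorithm matches the general lower bound.

## 5. Final Remarks

Both the almost optimal and the optimal bound came from iterating Lemma 3. We end with two comments and two questions.

**Variants of the algorithm.** Section 3 uses only that $h_i$ belongs to $C$, is determined by $S_1,\dots,S_i$, and is consistent with $S_i$. It therefore also covers Simon's variant with $h_i=L(S_i)$, and it allows a different consistent function in each call. Section 4 does use consistency with the whole prefix.

**Efficiency.** The optimal algorithm of Section 4 is deterministic and calls $L$ only $4\log^*n-1$ times. The calls can run in parallel. With disjoint training sets, three calls suffice (Rawal and Zhivotovskiy, 2026).

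We have not settled the following:

- Is the factor $K^2$ in front of $\ell_K(n/d)$ in (4) necessary when $K$ is fixed and $n/d$ tends to infinity?
- How far can the index $\lceil K/2\rceil$ in Theorem 5 be raised while the constants remain universal?

## References

Ishaq Aden-Ali, Yeshwanth Cherapanamjeri, Abhishek Shetty, and Nikita Zhivotovskiy. Optimal PAC bounds without uniform convergence. In *Proceedings of FOCS*, 2023.

Ishaq Aden-Ali, Mikael Møller Høgsgaard, Kasper Green Larsen, and Nikita Zhivotovskiy. Majority-of-three: The simplest optimal learner? In *Proceedings of COLT*, 2024. arXiv:2403.08831.

Peter Auer and Ronald Ortner. A new PAC bound for intersection-closed concept classes. *Machine Learning*, 66(2–3):151–163, 2007.

Anselm Blumer, Andrzej Ehrenfeucht, David Haussler, and Manfred K. Warmuth. Learnability and the Vapnik-Chervonenkis dimension. *Journal of the ACM*, 36(4):929–965, 1989.

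Olivier Catoni. *PAC-Bayesian Supervised Classification: The Thermodynamics of Statistical Learning*. arXiv:0712.0248, 2007.

Andrzej Ehrenfeucht, David Haussler, Michael Kearns, and Leslie Valiant. A general lower bound on the number of examples needed for learning. *Information and Computation*, 82(3):247–261, 1989.

Steve Hanneke. The optimal sample complexity of PAC learning. *Journal of Machine Learning Research*, 17(38):1–15, 2016.

Steve Hanneke and Amirreza Shaeiri. Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260, 2026.

Kasper Green Larsen. Bagging is an optimal PAC learner. In *Proceedings of COLT*, 2023.

François Portier. A uniform relative deviation inequality for VC-subgraph classes. arXiv:2607.11719, 2026.

Divit Rawal and Nikita Zhivotovskiy. Majority-of-three is optimal. arXiv:2606.13614, 2026.

Norbert Sauer. On the density of families of sets. *Journal of Combinatorial Theory, Series A*, 13(1):145–147, 1972.

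Saharon Shelah. A combinatorial problem; stability and order for models and theories in infinitary languages. *Pacific Journal of Mathematics*, 41(1):247–261, 1972.

Hans Ulrich Simon. An almost optimal PAC algorithm. In *Proceedings of COLT*, JMLR Workshop and Conference Proceedings, volume 40, 2015.

Leslie G. Valiant. A theory of the learnable. *Communications of the ACM*, 27(11):1134–1142, 1984.

Vladimir N. Vapnik and Alexey Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 16(2):264–280, 1971.
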